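\documentclass[pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\IB}{\mathcal{I}_B}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Hardness of compressing quantum models from data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of finding a small quantum model for a table of outcome probabilities when only the table is given. The size of a model is the dimension of its algebra of observables, which is $d$ for a classical $d$-level system and $d^2$ for a quantum one. Every table with $N$ rows has a model of size $N$. We prove that, for all fixed $\delta,\eps\in(0,1/2)$, it is NP-hard under randomized reductions to distinguish complete $0/1$ tables that have a classical model of size $N^\delta$ with entrywise error $\eps$ from tables that have no quantum model of size $N^{1-\delta}$ with error $1/2-\eps$. This gives the optimal inapproximability exponent $1$ for size and for classical dimension, and the exponent $1/2$ for Hilbert space dimension. We derive consequences for model inference, dimension witnessing and one-way communication without prior entanglement. The main tool is an XOR lemma for quantum messages of bounded dimension.
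\end{abstract}

\maketitle

\section{Introduction}

Suppose that an experiment has $N$ preparations and $Y$ two-outcome measurements. Its statistics form a table $\data\in[0,1]^{N\times Y}$, where $\data_{xy}$ is the probability that measurement $y$ returns $1$ on preparation $x$. An \emph{$\eps$-model} of $\data$ consists of density matrices $\rho_x$ and operators $0\le E_y\le I$ on $\mathbb C^d$ with
\[
 |\tr(\rho_xE_y)-\data_{xy}|\le\eps\qquad\text{for all }x,y .
\]
We call $d$ its \emph{dimension}. To treat classical, quantum and hybrid systems~\cite{Ku} together, we let the operators belong to a block-diagonal algebra $\mathcal A=\bigoplus_a\mathbb C^{d_a\times d_a}$ with $\sum_ad_a=d$. The \emph{size} of the model is $\dim\mathcal A=\sum_ad_a^2$, the number of real parameters of an observable. A model is \emph{classical} if all $d_a=1$. Size always lies between $d$ and $d^2$. A model of size at most $s$ \emph{with shared randomness} is a convex combination of the tables $\tr(\rho_xE_y)$ of models of size at most $s$.

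Small models are wanted for two reasons.
\begin{itemize}
\item \emph{Inference.} The choice $\rho_x=|x\rangle\langle x|$, $E_y=\sum_x\data_{xy}|x\rangle\langle x|$ is an exact classical model of size $N$. It only memorizes the data. An explanation of the experiment should be much smaller.
\item \emph{Communication.} If $\data$ is a $0/1$ table, an $\eps$-model is a one-way protocol with error $\eps$ for the total Boolean function $(x,y)\mapsto\data_{xy}$.
\end{itemize}

Stark and Harrow~\cite{SH} asked for the smallest dimension of an $\eps$-model of a given table. They showed that a model with low-rank measurements can be compressed in randomized polynomial time, often exponentially. Their scheme takes a model as its input, whereas an experiment supplies only the table. Here we ask how much compression can be achieved efficiently from the table alone. In the worst case, and in terms of size, the answer is that one cannot do substantially better than memorizing the data.\\

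\emph{Main results.} We prove the following gap theorem.

\begin{theorem}\label{thm:main}
Fix $\delta,\eps\in(0,1/2)$. There is a randomized polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a table $\data\in\{0,1\}^{N\times Y}$, with $N$ a power of two and $Y\le N^\delta$, such that the following holds with probability at least $2/3$.
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, then $\data$ has a classical $\eps$-model of size at most $N^\delta$, without shared randomness.
\item[(b)] If $\varphi$ is unsatisfiable, then $\data$ has no $(\frac12-\eps)$-model of size at most $N^{1-\delta}$, even with shared randomness. In particular, it has none of dimension at most $N^{(1-\delta)/2}$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. Both gaps are essentially as large as possible: size $N$ always suffices for error $0$, and size $1$ always suffices for error $1/2$. Applying Theorem~\ref{thm:main} with the parameters $\delta/3$ and $\min\{\eps,\frac12-\eps\}$ gives the next statement.

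\begin{corollary}\label{cor:approx}
Fix $\delta,\eps\in(0,1/2)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On $0/1$ tables with $N$ rows and at most $N$ columns, no randomized polynomial-time algorithm approximates
\begin{itemize}
\item the least size of an $\eps$-model, or the least dimension of a classical $\eps$-model, within a factor $N^{1-\delta}$;
\item the least dimension of an $\eps$-model within a factor $N^{1/2-\delta}$.
\end{itemize}
\end{corollary}

The first exponent is optimal. We do not know whether the second can be raised to $1$.

Earlier hardness results for such models concern exact representations. Stark~\cite{St} proved that minimizing the dimension of an exact model is NP-hard for tables with missing entries, and Shitov~\cite{Sh} determined the complexity of exact positive semidefinite (psd) factorization. Exact models of tables with missing entries also encode the chromatic number and the orthogonality dimension of a graph, which are hard to approximate~\cite{FK,CH}. The usual encoding has two specified entries per column, so it collapses to dimension $O(\log N)$ once constant error is allowed. Hardness is also known for deterministic communication complexity~\cite{HIL,GHM} and for finding short perfect policies in communication games~\cite{BEHR}. We are not aware of a published hardness result with a factor polynomial in $N$ at constant error.

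Our proof starts from the 2-to-1 games theorem~\cite{KMS17,DKKMS,KMS23}. We turn a game into a communication task that costs $k+1$ bits when the game has a good labeling. A row of $\data$ combines $O(\log N)$ copies of this task. The difficulty is that a quantum message serving all copies has dimension polynomial in $N$, so the classical soundness of a single copy says nothing about it. We overcome this with an XOR lemma (Theorem~\ref{thm:xor}). A noncommutative martingale inequality splits the contribution of each copy into two terms. One is small in every dimension. The other is so small for scalar strategies that, once it occurs in many copies, it outweighs the dimension of the whole message.

Several ingredients have precedents. The basic task is in the spirit of the sparse inner product problem of~\cite{CGMS}, where cheap protocols must rely on influential coordinates. Decoding labels from influences follows~\cite{KKMO}, and sampling a product construction follows~\cite{BS,FK}. Matrix-valued XOR bounds were used for random access codes in~\cite{BRW}, and dimension bounds for repeated games were obtained in~\cite{AY}.\\

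\emph{Implications.} In Section~\ref{sec:implications} we discuss inference from data, certificates of high dimension, and one-way communication complexity. We also explain why the hardness is caused by the normalization of states and measurements: for approximate psd factorizations of $0/1$ tables, which lack this constraint, a comparable gap can be decided in polynomial time.

\section{A communication task from 2-to-1 games}\label{sec:task}

Throughout, $[n]=\{1,\dots,n\}$, $\log$ has base $2$, and $\|\cdot\|$ is the operator norm. A \emph{contraction} is a matrix of norm at most $1$.

\subsection{Games}

A \emph{2-to-1 game} $\game$ consists of vertex sets $U,V$, a multiset of edges $e=(u_e,v_e)\in U\times V$, and maps $\pi_e:[L']\to[L]$ whose fibers have at most two elements. A labeling $a:U\to[L]$, $a':V\to[L']$ satisfies $e$ if $\pi_e(a'(v_e))=a(u_e)$. The value $\val(\game)$ is the largest fraction of edges satisfied by a labeling. In the repeated game $\game^{\otimes r}$, vertices, edges and labels are $r$-tuples, and all $r$ constraints must hold. We use two known results.

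\begin{theorem}[\cite{KMS17,DKKMS,KMS23}]\label{thm:2to1}
For every $\eta>0$ there are $L,L'$ and a polynomial-time reduction from 3SAT to 2-to-1 games with these alphabets, which maps satisfiable formulas to games of value at least $1-\eta$ and unsatisfiable formulas to games of value at most $\eta$.
\end{theorem}

Edge weights, if present, can be rounded to multiplicities with an arbitrarily small change in value.

\begin{theorem}[\cite{DS}]\label{thm:rep}
If $\val(\game)\le\eta$, then $\val(\game^{\otimes r})\le(4\eta)^{r/4}$ for all $r\ge1$.
\end{theorem}

\subsection{One coordinate}

Let $k\ge6$ and put
\[
 m=2^k,\qquad \kappa=2^{1-k/2}\le\tfrac14,\qquad
 \Omega=\mathbb F_2^k,\qquad \Sigma=(\mathbb F_2^k\setminus\{0\})\times\mathbb F_2 .
\]
For $b\in\mathbb F_2$, define a distribution $\mu_b$ on $\Sigma\times\Omega^2$ as follows. Draw $(w_1,w_2)\in\Omega^2$ uniformly. Draw $z$ uniformly among the nonzero vectors with $z\cdot(w_1+w_2)=0$, and set $\sigma=b+z\cdot w_1$. Then
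\begin{equation}\label{eq:decode}
 \sigma+z\cdot w_1=\sigma+z\cdot w_2=b .
\end{equation}
Let $(K_bf)(z,\sigma)=\E_{\mu_b}[f(w_1,w_2)\mid z,\sigma]$.

\begin{lemma}\label{lem:gadget}
Both marginals of $\mu_b$ are uniform. If $\E f=0$, then $\|K_bf\|_2\le\kappa\|f\|_2$.
\end{lemma}

\begin{proof}
Put $w=w_1+w_2$. The law of $z$ is invariant under $\mathrm{GL}_k(\mathbb F_2)$, hence uniform on the nonzero vectors. Given $(w,z)$, the vector $w_1$ is uniform, and therefore so is $\sigma$.

It suffices to bound the adjoint $K_b^*$ on a mean-zero function $g(z,\sigma)=g_0(z)+(-1)^\sigma g_1(z)$. Here $\E g_0=0$ and $\|g\|_2^2=\|g_0\|_2^2+\|g_1\|_2^2$. Let $S_w=w^\perp\setminus\{0\}$, so that $|S_w|\ge m/2-1$. Then
\[
 K_b^*g=\E_{z\in S_w}\bigl[g_0(z)+(-1)^{b+z\cdot w_1}g_1(z)\bigr].
\]
Parseval's identity in $w_1$ gives
\[
 \|K_b^*g\|_2^2=\E_w\bigl|\E_{z\in S_w}g_0(z)\bigr|^2+\E_w\frac{\E_{z\in S_w}|g_1(z)|^2}{|S_w|}.
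\]
The second term is at most $2\|g_1\|_2^2/(m-2)$. Since $\sum_{z\ne0}g_0(z)=0$, for every $w$ we have
\[
 \E_{z\in S_w}g_0(z)=\frac1{m-2}\sum_{z\ne0}(-1)^{z\cdot w}g_0(z).
\]
By Parseval in $w$, the first term equals $(m-1)\|g_0\|_2^2/(m-2)^2$. Both coefficients are at most $4/m=\kappa^2$.
\end{proof}

\subsection{The basic task}

For each edge $e$ of $\game$, fix an injection $\iota_e:[L']\to[L]\times\{1,2\}$ whose first component is $\pi_e$. An instance of the task is drawn as follows.
\begin{enumerate}
\item Draw an edge $e=(u,v)$ and a bit $b$, uniformly and independently.
\item For each $a\in[L]$, independently draw $(\xi_a,W_a)\sim\mu_b$.
\item View $W$ as a map $[L]\times\{1,2\}\to\Omega$ and put $w=W\circ\iota_e\in\Omega^{L'}$.
\end{enumerate}
Alice receives $\alpha=(u,\xi)$. Bob receives $\beta=(v,w)\in\IB:=V\times\Omega^{L'}$ and has to find $b$. If a labeling satisfies $e$, then by~\eqref{eq:decode} he can compute $b$ from $w_{a'(v)}$ and the $k+1$ bits $\xi_{a(u)}$.

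By Lemma~\ref{lem:gadget}, each of $\xi$ and $w$ is uniform given $(e,b)$. In particular, given $\alpha$, the edge is uniform among the edges at $u$, and $b$ is an independent uniform bit. For a matrix-valued function $F$ on $\IB$, define
\[
 (TF)(\alpha)=\E\bigl[(-1)^bF(\beta)\bigm|\alpha\bigr].
\]
With $\mathbf K_b=K_b^{\otimes L}$ and $G_u(W)=\E_{e|u}F(v_e,W\circ\iota_e)$, this reads
\begin{equation}\label{eq:T}
 (TF)(u,\cdot)=\E_b(-1)^b\,\mathbf K_bG_u=\E_b(-1)^b\bigl(\mathbf K_bG_u-\E G_u\bigr).
\end{equation}

\section{Incompressibility of parities}\label{sec:xor}

Consider $r$ independent instances, and suppose that Bob tries to guess $b_1+\dots+b_r$ by measuring an observable $F(\beta_1,\dots,\beta_r)$ on Alice's message. His bias is at most $\E\|T^{\otimes r}F\|$, whichever states Alice sends. If the game has small value, this bias is exponentially small even for messages much longer than $(k+1)r$ qubits.

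\begin{theorem}[XOR lemma]\label{thm:xor}
For every $\Lambda\ge1$ there is $k_0(\Lambda)$ such that for each $k\ge k_0(\Lambda)$ there is $\eta_0(\Lambda,k)>0$ with the following property. Let $\game$ be a 2-to-1 game, over any alphabets, with $\val(\game)\le\eta_0$. Let $r\ge1$ and $D\le2^{\Lambda kr}$, and let $F$ map $\IB^r$ to contractions on $\mathbb C^D$. Then
\[
 \E_{\alpha_1,\dots,\alpha_r}\bigl\|(T^{\otimes r}F)(\alpha_1,\dots,\alpha_r)\bigr\|\le2^{-kr/16}.
\]
\end{theorem}

\subsection{A bound that holds in every dimension}

For a matrix-valued function $H$ on a finite measure space, let $\|H\|_p=(\int\tr|H|^p)^{1/p}$. On a product of $L$ probability spaces, let $\mathsf E_a$ be the conditional expectation given the first $a$ coordinates, and let $\Delta_a=\mathsf E_a-\mathsf E_{a-1}$. We use the following case of the noncommutative Burkholder inequality.

\begin{theorem}[\cite{JX}, Theorem~5.1]\label{thm:JX}
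For $2\le p<\infty$ there is $C_p\ge1$, depending only on $p$, with the following property. If $H$ is matrix-valued, $\E H=0$ and $h_a=\Delta_aH$, then
\[
 C_p^{-1}s_p(H)\le\|H\|_p\le C_p\,s_p(H),
\]
where
\[
 s_p(H)=\max\Bigl\{\Bigl(\sum_a\|h_a\|_p^p\Bigr)^{1/p},\
 \Bigl\|\sum_a\mathsf E_{a-1}(h_a^\dag h_a)\Bigr\|_{p/2}^{1/2},\
 \Bigl\|\sum_a\mathsf E_{a-1}(h_ah_a^\dag)\Bigr\|_{p/2}^{1/2}\Bigr\}.
\]
\end{theorem}

The first of these three quantities will be linked to the game. Define a linear map $Q$ by
\[
 (QF)(u,b,a,\xi)=(\Delta_a\mathbf K_bG_u)(\xi).
\]
The variables $u,b,\xi$ carry their probability distributions, while $a\in[L]$ carries counting measure.

\begin{lemma}\label{lem:one}
Let $p\ge2$ and $c=2C_p^2$. For every function $F$ on $\IB$ with values in matrices of any dimension,
\[
 \|TF\|_p\le c\bigl(\kappa\|F\|_p+\|QF\|_p\bigr),\qquad \|QF\|_p\le c\|F\|_p .
\]
\end{lemma}

\begin{proof}
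Fix $u,b$. Put $H=\mathbf K_bG_u-\E G_u$, $h_a=\Delta_aH$ and $g_a=\Delta_aG_u$. The operator $K_b$ preserves constants and means, so $\E H=0$ and $h_a=\mathbf K_bg_a$.

The function $g_a$ depends only on the first $a$ coordinates and has mean zero in coordinate $a$. Fix a vector $\psi$. Apply Jensen's inequality in the first $a-1$ coordinates, and then Lemma~\ref{lem:gadget} to each entry of $g_a\psi$ in coordinate $a$. This gives
\[
 \mathsf E_{a-1}\|h_a\psi\|^2\le\kappa^2\,\mathbf K_b\bigl(\mathsf E_{a-1}\|g_a\psi\|^2\bigr).
\]
As $\psi$ is arbitrary, we obtain the pointwise operator inequality
\[
 \sum_a\mathsf E_{a-1}(h_a^\dag h_a)\le\kappa^2\,\mathbf K_b\sum_a\mathsf E_{a-1}(g_a^\dag g_a).
\]
The same argument applies to the adjoints $h_a^\dag,g_a^\dag$. By Jensen's inequality, $\mathbf K_b$ does not increase $\|\cdot\|_{p/2}$ or $\|\cdot\|_p$. Hence each of the last two quantities in $s_p(H)$ is at most
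\[
 \kappa\,s_p(G_u-\E G_u)\le2\kappa C_p\|G_u\|_p .
\]
The two halves of Theorem~\ref{thm:JX} now yield
\begin{align*}
 \|H\|_p&\le2\kappa C_p^2\|G_u\|_p+C_p\Bigl(\sum_a\|h_a\|_p^p\Bigr)^{1/p},\\
 \Bigl(\sum_a\|h_a\|_p^p\Bigr)^{1/p}&\le C_p\|H\|_p\le2C_p\|G_u\|_p .
\end{align*}
Take $L_p$ norms in $(u,b)$. By~\eqref{eq:T} and convexity, $\|TF\|_p^p\le\E_{u,b}\|H\|_p^p$ and $\E_u\|G_u\|_p^p\le\|F\|_p^p$. Both claims follow.
\end{proof}

\subsection{A bound for scalar functions}

Recall the orthogonal (Efron--Stein) decomposition $h=\sum_Sh_S$ of a function on a product space. The component $h_S$ depends only on the coordinates in $S$ and has mean zero in each of them. By the general hypercontractivity theorem~\cite[Chapter~10]{OD}, there is $q\in(2,4]$, depending only on $|\Sigma|$, such that every real function $h$ on any power of the uniform space $\Sigma$ satisfies
\begin{equation}\label{eq:hyper}
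 \|h\|_q^2\le\sum_S4^{|S|}\|h_S\|_2^2 .
\end{equation}
Indeed, it suffices that $(q-1)^{-1/2}|\Sigma|^{1/q-1/2}\ge1/2$. Put $\theta=q/2-1\in(0,1]$. This number depends only on $k$.

\begin{lemma}\label{lem:scalar}
Let $p\ge4$ and $\val(\game)\le\eta$, and set $\zeta=2(4\eta)^{\theta/(4p)}$. Every $f:\IB^r\to[-1,1]$ satisfies $\|Q^{\otimes r}f\|_p\le\zeta^r$.
\end{lemma}

\begin{proof}
In this proof $u,v,e,b,a,a'$ denote $r$-tuples. Write $f_v=f(v,\cdot)$, with components $f_{v,R}$ for $R\subseteq[r]\times[L']$. Write $G_u(W)=\E_{e|u}f_{v_e}(W\circ\iota_e)$, with components $G_{u,S}$ for $S\subseteq[r]\times[L]$. The notation $a\in S$ means that $(j,a_j)\in S$ for every $j$, and likewise for $a'\in R$.

We first construct a strategy for $\game^{\otimes r}$. Define
\[
 J_v(a')=\sum_{R\ni a'}2^{-|R|}\|f_{v,R}\|_2^2,\qquad
 P_u(a)=\E_{e|u}\sum_{a':\,\pi_e(a')=a}J_{v_e}(a').
\]
A set $R$ contains at most $2^{|R|}$ tuples $a'$. Thus $\sum_{a'}J_v(a')\le\|f_v\|_2^2\le1$, and so $\sum_aP_u(a)\le1$. Label each $v$ at random according to $J_v$, assigning any missing probability arbitrarily. Label each $u$ by a maximizer of $P_u$. Theorem~\ref{thm:rep} gives
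\begin{equation}\label{eq:strategy}
 \E_u\max_aP_u(a)\le\val(\game^{\otimes r})\le(4\eta)^{r/4}.
\end{equation}

Now fix $u,b,a$ and let $h=(Q^{\otimes r}f)(u,b,a,\cdot)$. It is obtained from $G_u$ by applying $\bigotimes_j\Delta_{a_j}\mathbf K_{b_j}$. Hence $|h|\le2^r$, and $h_S=0$ unless $a\in S$. Moreover, $\|h_S\|_2\le\kappa^{|S|}\|G_{u,S}\|_2$ by Lemma~\ref{lem:gadget}. Since $\kappa\le1/4$, inequality~\eqref{eq:hyper} gives
\[
 \|h\|_q^2\le\sum_{S\ni a}4^{-|S|}\|G_{u,S}\|_2^2 .
\]
For a fixed edge $e$, the functions $W\mapsto f_{v_e,R}(W\circ\iota_e)$ are mutually orthogonal, and the one indexed by $R$ belongs to the component $S=\pi_e(R)$. By convexity,
\[
 \|G_{u,S}\|_2^2\le\E_{e|u}\sum_{R:\,\pi_e(R)=S}\|f_{v_e,R}\|_2^2 .
\]
If $\pi_e(R)=S$ and $a\in S$, then $|R|\le2|S|$, and some $a'\in R$ has $\pi_e(a')=a$. Combining the last two displays, we get $\|h\|_q^2\le P_u(a)$. As $p\ge q$, it follows that
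\[
 \|h\|_p^p\le2^{rp}\|h\|_q^q\le2^{rp}P_u(a)^{1+\theta}.
\]
Sum over $a$ and average over $u,b$. By concavity and~\eqref{eq:strategy},
\[
 \|Q^{\otimes r}f\|_p^p\le2^{rp}\,\E_u\bigl(\max_aP_u(a)\bigr)^\theta\le2^{rp}(4\eta)^{\theta r/4}=\zeta^{rp}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:xor}}

\begin{proof}
Let $p=8\Lambda$, and let $c$ be the constant of Lemma~\ref{lem:one}. It does not depend on $k$. That lemma remains valid when $F$ has additional variables: fix them, apply the lemma, and take the $L_p$ norm over them using Minkowski's inequality. Operators acting on different copies commute. Applying the lemma to one copy at a time therefore gives
\begin{equation}\label{eq:tensor}
 \|T^{\otimes r}F\|_p\le c^r\sum_{A\subseteq[r]}\kappa^{r-|A|}\|Q^{\otimes A}F\|_p ,
\end{equation}
where $Q^{\otimes A}$ acts on the copies in $A$ only.

If $|A|\le r/2$, we use the second bound of Lemma~\ref{lem:one} together with $\|F\|_p\le D^{1/p}\le2^{kr/8}$. The summand is at most
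\[
 \bigl(c\sqrt\kappa\,2^{k/8}\bigr)^r=\bigl(\sqrt2\,c\,2^{-k/8}\bigr)^r .
\]
If $|A|>r/2$, we fix the variables outside $A$ and apply Lemma~\ref{lem:scalar}, with $\eta=\eta_0$, to the real and imaginary parts of the $D^2$ entries of $F$. Provided $\zeta\le1$, the summand is at most
\[
 2D^2\zeta^{|A|}\le\bigl(2^{1+2\Lambda k}\sqrt\zeta\bigr)^r .
\]
There are $2^r$ summands in~\eqref{eq:tensor}, so
\[
 \E\|T^{\otimes r}F\|\le\|T^{\otimes r}F\|_p\le\bigl(2\sqrt2\,c^2\,2^{-k/8}\bigr)^r+\bigl(4c\,2^{2\Lambda k}\sqrt\zeta\bigr)^r .
\]
Choose $k_0\ge6$ so that the first bracket is at most $\frac12 2^{-k/16}$ for all $k\ge k_0$. For fixed $k$ we have $\zeta\to0$ as $\eta_0\to0$, independently of the alphabets. So we can choose $\eta_0$ for which $\zeta\le1$ and the second bracket obeys the same bound.
\end{proof}

\section{Hardness of compression}

\subsection{The data table}\label{sec:table}

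Fix $\delta,\eps\in(0,1/2)$. We choose the following constants, in this order.
\begin{enumerate}
\item Let $\gamma\le\eps^2/8$ be the reciprocal of an integer. Let $\nu\in(0,1/2)$ have binary entropy at most $\gamma$. Put $\ell_0=\lceil\log(1/\eps)\rceil$.
\item Let $C\ge4/(\gamma\delta)$ be an integer multiple of $1/\gamma$, and put $\Lambda=C/\nu$.
\item Let $k\ge\max\{k_0(\Lambda),16/\nu\}$ be an integer. Put $M=Ck$ and $\ell=M\ell_0$.
\item Let $0<\eta\le\eta_0(\Lambda,k)$ satisfy $(M\eta)^{1/M}\le2^{-M-2}$.
\end{enumerate}
Apply Theorem~\ref{thm:2to1} with this $\eta$ to the formula $\varphi$, and let $\game$ be the resulting game. For a multiple $t$ of $\ell$, set
\[
 N=2^{\gamma Mt},\qquad Y=Mt\,|\IB|^\ell .
\]
We take the least multiple $t$ of $\ell$ such that $t\ge t_0$ and
\begin{equation}\label{eq:Y}
 (2Y)^{2\ell_0}\le N^\delta ,
\end{equation}
where $t_0\ge1/\gamma$ is a constant fixed in Section~\ref{sec:proof}. Then $t=O(\log|\IB|)$, so $N$ and $Y$ are polynomial in the length of $\varphi$. Partition $[t]$ into \emph{bundles} of $\ell$ elements, and let $B(j)$ be the bundle containing $j$.

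\emph{Rows.} The $N$ rows are generated independently. To generate a row $x$, draw independent inputs $\alpha_1,\dots,\alpha_t$ for Alice. Then, for every \emph{round} $i\in[M]$ and every $j\in[t]$, independently draw $(e_{ij},b_{ij},\beta_{ij})$ from the distribution of the basic task conditioned on $\alpha_j$. Write
\[
 Z_{ij}=(\beta_{ij'})_{j'\in B(j)} .
\]

\emph{Columns and entries.} The columns are the triples $(i,j,Z)$ with $i\in[M]$, $j\in[t]$ and $Z\in\IB^{B(j)}$. We set
\[
 \data_{x,(i,j,Z)}=\begin{cases}1&\text{if }Z=Z_{ij}\text{ and }b_{ij}=0,\\0&\text{otherwise.}\end{cases}
\]

A row thus holds $Mt$ bits $b_{ij}$, each stored at an address $Z_{ij}$. The $\ell$ bits of a bundle share their address within a round. This makes it cheap to recognize wrong addresses, which is why no entry of the table has to be left unspecified.

\subsection{The compression scheme}

\begin{lemma}\label{lem:yes}
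If $\val(\game)\ge1-\eta$, then with probability at least $1-2^{-t}$ the table has a classical $\eps$-model of size at most $N^\delta$.
\end{lemma}

\begin{proof}
Fix an optimal labeling $a,a'$. In a given row, call $j\in[t]$ \emph{bad} if one of the edges $e_{1j},\dots,e_{Mj}$ is violated. These $t$ events are independent, and each has probability at most $M\eta$. The probability that some row has more than $t/M$ bad indices is at most
\[
 N\,2^t(M\eta)^{t/M}\le2^{Mt}\,2^t\,2^{-(M+2)t}=2^{-t}.
\]
Assume that this does not happen.

Encode the possible addresses by distinct binary strings of length $\lceil\log Y\rceil$. Given a row, Alice privately draws a uniform linear hash function from these strings to $\mathbb F_2^{\ell_0}$. She sends
\begin{itemize}
\item the hash function, which takes at most $\ell_0\log(2Y)\le\frac\delta2\log N$ bits by~\eqref{eq:Y};
\item the hash of the address of each bundle in each round, which takes $M(t/\ell)\ell_0=t$ bits;
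\item for each $\alpha_j=(u,\xi)$ the symbol $\xi_{a(u)}$, which takes $(k+1)t$ bits in total;
\item the set of bad indices $j$ and all their bits $b_{ij}$, padded to $2t$ bits.
\end{itemize}
Since $(k+4)t\le2kt=\frac2{\gamma C}\log N\le\frac\delta2\log N$, the message has at most $\delta\log N$ bits.

Given the column $(i,j,Z)$, Bob outputs $0$ if the hash of $Z$ differs from that of $Z_{ij}$. Otherwise he determines a bit. If $j$ is bad, he reads $b_{ij}$ from the message. If not, he takes the component $(v,w)$ of $Z$ indexed by $j$ and Alice's $j$th symbol $(z,\sigma)$, and computes $\sigma+z\cdot w_{a'(v)}$. He outputs $1$ exactly when his bit is $0$.

If $Z=Z_{ij}$, the output is correct by~\eqref{eq:decode}. If $Z\ne Z_{ij}$, it is wrong with probability at most $2^{-\ell_0}\le\eps$. Let $\rho_x$ be the distribution of the message, and let $E_y$ be the indicator of the messages on which Bob outputs $1$. This is the required model.
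\end{proof}

\subsection{Incompressibility of a random row}

Let $F=(F_y)$ assign a Hermitian contraction on $\mathbb C^d$ to each column. For a row $x$, write $F_{ij}=F_{(i,j,Z_{ij})}$ and define
\[
 \Phi_F(x)=\frac1{Mt}\,\lambda_{\max}\Bigl(\sum_{i,j}(-1)^{b_{ij}}F_{ij}\Bigr)\in[-1,1].
\]
This is the best average bias with which a state can encode the bits of the row for the observables $F$. If the $b_{ij}$ were independent of each other and of the addresses, a bound on $\Phi_F$ would follow from the theory of random access codes~\cite{Na}. We recover such a bound from the XOR lemma. To separate the rounds we use the multivariate Golden--Thompson inequality.

\begin{theorem}[\cite{SBT}, Corollary~3.3]\label{thm:SBT}
Let $\phi(\tau)=\frac\pi2(1+\cosh\pi\tau)^{-1}$, a probability density on $\mathbb R$. For Hermitian matrices $H_1,\dots,H_n$ and the Frobenius norm $\|\cdot\|_2$,
\[
 \ln\Bigl\|\exp\sum_lH_l\Bigr\|_2\le\int\phi(\tau)\,\ln\Bigl\|\prod_l\exp\bigl((1+\ii\tau)H_l\bigr)\Bigr\|_2\,d\tau .
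\]
\end{theorem}

\begin{lemma}\label{lem:row}
If $\val(\game)\le\eta$, then $\E_x\Phi_F(x)\le\eps$ for every fixed family $F$ of dimension $d\le N$.
\end{lemma}

\begin{proof}
The expectation is convex in $F$. We may therefore assume that each $F_y$ is an extreme point of the Hermitian contractions, that is, $F_y^2=I$.

Let $\lambda=\eps/2$. For $\tau\in\mathbb R$ put $\omega=(1+\ii\tau)\lambda/2$ and
\[
 P_i=\prod_{j=1}^t\exp\bigl(\omega(-1)^{b_{ij}}F_{ij}\bigr)
 =\prod_{j=1}^t\bigl(\cosh\omega\;I+(-1)^{b_{ij}}\sinh\omega\;F_{ij}\bigr).
\]
Apply Theorem~\ref{thm:SBT} to the matrices $\frac\lambda2(-1)^{b_{ij}}F_{ij}$, ordered by rounds. We obtain
\begin{equation}\label{eq:GT}
 \lambda Mt\,\Phi_F(x)\le\int\phi(\tau)\ln\|P_1\cdots P_M\|_2^2\,d\tau .
\end{equation}

Fix $\tau$ and write $\vec\alpha=(\alpha_1,\dots,\alpha_t)$. A bar denotes entrywise conjugation. With $|I\rangle=\sum_{n=1}^d|n\rangle|n\rangle$, we have
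\[
 \|P_1\cdots P_M\|_2^2=\langle I|(P_1\otimes\bar P_1)\cdots(P_M\otimes\bar P_M)|I\rangle .
\]
The rounds are independent given $\vec\alpha$, and $P_i$ depends only on round $i$. Hence
\begin{equation}\label{eq:rounds}
 \E\bigl[\|P_1\cdots P_M\|_2^2\bigm|\vec\alpha\bigr]\le d\prod_{i=1}^M\bigl\|\E[P_i\otimes\bar P_i\mid\vec\alpha]\bigr\| .
\end{equation}

Fix a round $i$. Then $P_i\otimes\bar P_i=\prod_j\bigl(X_j+(-1)^{b_{ij}}X_j'\bigr)$, where
\begin{align*}
 X_j&=|\cosh\omega|^2\,I\otimes I+|\sinh\omega|^2\,F_{ij}\otimes\bar F_{ij},\\
 X_j'&=\sinh\omega\,\overline{\cosh\omega}\;F_{ij}\otimes I+\cosh\omega\,\overline{\sinh\omega}\;I\otimes\bar F_{ij}.
\end{align*}
Both matrices have norm at most $|\cosh\omega|^2+|\sinh\omega|^2=\cosh\lambda$. Expanding the product gives
\[
 P_i\otimes\bar P_i=(\cosh\lambda)^t\sum_{A\subseteq[t]}(-1)^{\sum_{j\in A}b_{ij}}\,R_A(\beta_{i1},\dots,\beta_{it}),
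\]
where each $R_A$ takes values in the contractions on $\mathbb C^{d^2}$. Let
\[
 n_A=\E_{\vec\alpha}\Bigl\|\E\bigl[(-1)^{\sum_{j\in A}b_{ij}}R_A\bigm|\vec\alpha\bigr]\Bigr\|\le1 .
\]

Suppose that $|A|>\nu t$. Then $d^2\le2^{2\gamma Mt}\le2^{Ckt}\le2^{\Lambda k|A|}$. By convexity, $n_A$ can only increase if we also condition on the inputs $\beta_{ij}$ with $j\notin A$. These are independent of the copies in $A$. Once they are fixed, the conditional expectation equals $T^{\otimes A}R_A$. Theorem~\ref{thm:xor} therefore gives
\[
 n_A\le2^{-k|A|/16}\le2^{-t}.
\]
There are at most $2^{\gamma t}$ sets with $|A|\le\nu t$. Since $\gamma t\ge1$, we conclude that
\begin{equation}\label{eq:oneround}
 \E_{\vec\alpha}\bigl\|\E[P_i\otimes\bar P_i\mid\vec\alpha]\bigr\|\le(\cosh\lambda)^t(2^{\gamma t}+1)\le\exp\bigl(t\lambda^2/2+2\gamma t\bigr).
\end{equation}

We now use the concavity of the logarithm twice, first conditionally on $\vec\alpha$ and then for each factor in~\eqref{eq:rounds}:
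\begin{align*}
 \E\ln\|P_1\cdots P_M\|_2^2
 &\le\ln d+\sum_{i=1}^M\ln\E_{\vec\alpha}\bigl\|\E[P_i\otimes\bar P_i\mid\vec\alpha]\bigr\|\\
 &\le Mt\bigl(\lambda^2/2+3\gamma\bigr).
\end{align*}
The last step uses~\eqref{eq:oneround} and $\ln d\le\gamma Mt$. The bound is uniform in $\tau$, so~\eqref{eq:GT} yields
\[
 \E_x\Phi_F(x)\le\frac\lambda2+\frac{3\gamma}\lambda\le\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The table of Section~\ref{sec:table} can be sampled in polynomial time, up to a negligible statistical error. By~\eqref{eq:Y}, $Y\le N^{\delta/2}$. Part~(a) is Lemma~\ref{lem:yes}.

For part~(b), assume $\val(\game)\le\eta$ and let $s=\lfloor N^{1-\delta}\rfloor$. An algebra of size at most $s$ acts in dimension at most $s$, and there are at most $2^s$ possible lists of block dimensions. The Hermitian contractions in such an algebra form the unit ball of a real normed space of dimension at most $s$. This ball has an $\eps/4$-net with at most $(1+8/\eps)^s$ points. Choosing an algebra and one net point for each column gives at most $(18/\eps)^{sY}$ families $F$. These families do not depend on the sampled rows.

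By Lemma~\ref{lem:row} and Hoeffding's inequality, each of these families satisfies $\frac1N\sum_x\Phi_F(x)\le3\eps/2$ except with probability $e^{-N\eps^2/8}$. The probability that one of them fails is at most
\[
 \exp\bigl(N^{1-\delta/2}\ln(18/\eps)-N\eps^2/8\bigr).
\]
We fix $t_0$ so that this quantity and $2^{-t}$ are both at most $1/4$ for all $t\ge t_0$. The function $\Phi_F(x)$ is $1$-Lipschitz in $F$ for the norm $\max_y\|F_y\|$. Thus, with probability at least $3/4$,
\begin{equation}\label{eq:uniform}
 \frac1N\sum_x\Phi_F(x)\le\frac{7\eps}4
\end{equation}
holds for every family of Hermitian contractions in every algebra of size at most $s$.

Suppose that $\data$ has a $(\frac12-\eps)$-model of size at most $s$, and put $F_y=2E_y-I$. For every row $x$ and all $i,j$, the entry in column $(i,j,Z_{ij})$ gives
\[
 (-1)^{b_{ij}}\tr(\rho_xF_{ij})\ge2\eps .
\]
Averaging over $x,i,j$ contradicts~\eqref{eq:uniform}. If the model uses shared randomness, the last display holds in expectation. Some value of the shared randomness then has average at least $2\eps$, and we reach the same contradiction.
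\end{proof}

\subsection{Implications}\label{sec:implications}

\subsubsection{Inference of models}

Suppose we are promised that the data lie within $\eps$ of a classical model with at most $N^\delta$ states. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, for all such data, find a $(\frac12-\eps)$-model of size at most $N^{1-\delta}$ with probability $2/3$. Indeed, a proposed model with rational entries can be checked in polynomial time, so Theorem~\ref{thm:main} would turn such an algorithm into a test for satisfiability. The same argument applies to quantum algorithms unless $\mathrm{NP}\subseteq\mathrm{BQP}$.

The promised model has measurement operators of rank at most $N^\delta$. Given any model with this rank bound, in dimension polynomial in $N$, the scheme of~\cite{SH} reaches dimension $N^{O(\delta)}$ at constant additional error. For small $\delta$, this guarantee therefore cannot be matched from the data alone.

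\subsubsection{Certificates of high dimension}

Stark and Harrow showed that Lipschitz dimension witnesses can fall far below the dimension of the system that produced the data, because a smaller model fits the same data~\cite{SH}. Theorem~\ref{thm:main} gives a limitation that persists when no small model exists.

\begin{corollary}
Fix $\delta,\eps\in(0,1/4)$. Consider a polynomial-time verifier that receives a $0/1$ table with $N$ rows and a certificate of polynomial length. Suppose that it accepts no certificate when the table has a classical $\eps$-model of dimension at most $N^\delta$. Suppose also that it accepts some certificate whenever the table has no $(\frac12-\eps)$-model of dimension at most $N^{(1-\delta)/2}$. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
Arthur runs the reduction of Theorem~\ref{thm:main} with public coins, and Merlin supplies a certificate for the resulting table. This is an AM protocol for unsatisfiability. The collapse follows from~\cite{BHZ}.
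\end{proof}

The certificate may be tailored to the table. It could, for instance, be a linear witness together with an efficiently checkable proof of its bound.

\subsubsection{One-way communication complexity}

Write $N=2^n$ and regard $\data$ as the truth table of a total Boolean function in which Alice holds $n$ bits. A message consisting of $n_c$ bits and $n_q$ qubits corresponds to an algebra of size $2^{n_c+2n_q}$. By Theorem~\ref{thm:main}, it is NP-hard under randomized reductions to distinguish the following cases.
\begin{itemize}
\item There is a private-coin classical one-way protocol with $\delta n$ bits and error $\eps$.
\item Every one-way protocol with error $\frac12-\eps$, with shared randomness but without prior entanglement, has $n_c+2n_q>(1-\delta)n$.
\end{itemize}
The gap is thus $\delta n$ versus $(1-\delta)n$ for randomized one-way complexity, and $\delta n$ versus $(1-\delta)n/2$ for quantum one-way complexity.

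\subsubsection{The role of normalization}

An approximate psd factorization of $\data$ is defined like a model, except that the conditions $\tr\rho_x=1$ and $E_y\le I$ are dropped. Known results show that this changes the computational picture. A psd factorization of dimension $d$ produces a matrix of rank at most $d^2$. Conversely, the entrywise square of a real matrix of rank $r$ has a psd factorization of dimension $r$. For $0/1$ tables, constant errors below $1/2$ can be reduced by applying a fixed polynomial entrywise. So approximate psd-rank and approximate rank are polynomially related at any such error.

Lee and Shraibman~\cite{LS} estimate approximate rank in polynomial time, up to a polynomial and logarithmic factors in $NY$. For $0/1$ tables with $Y\le N$, one can therefore efficiently separate approximate psd-rank $N^\delta$ from $N^{c_\eps\delta}$ for large $N$, where $c_\eps$ depends only on the error. By Theorem~\ref{thm:main}, no such constant exists for quantum models unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

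\section{Conclusion}

A table with $N$ rows can be very close to a classical model of size $N^\delta$, and yet it is NP-hard under randomized reductions to find any quantum model of size $N^{1-\delta}$ whose entrywise error is a constant below $1/2$. This determines the polynomial exponent with which the least size of an approximate model can be approximated.

For Hilbert space dimension, the exponent lies between $1/2$ and $1$. Lemma~\ref{lem:row} holds in all dimensions up to $N$. The square root is lost only in the union bound of Section~\ref{sec:proof}, which counts $d^2$ parameters for each observable. Closing this gap, removing the randomness from the reduction, and allowing unlimited prior entanglement are left open.

\end{document}
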